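# Understanding and Repairing the Comparison of Graph Injection and Graph Modification Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Injection Attack (GIA) adds a few nodes to a graph, whereas a Graph Modification Attack (GMA) edits its edges and features. The main theorem of Chen et al. (2022) asserts that, against a linearized Graph Neural Network (GNN), an optimal GIA is at least as harmful as an optimal GMA with the same budget. We show that **the theorem is false as stated, so it has no proof at full strength**. Each of the three GMA operations gives a counterexample. We then give a short proof of its conclusion under one added hypothesis, an explicit lower bound on the range of logits that injected features can express. The proof attaches identical leaves to one victim, and it covers all depths, budgets, victim sets and GMA operations. For edge attacks on one victim, the lower bound does not depend on the graph structure, and it is optimal up to a factor linear in the depth when each injected node has one neighbor.

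## 1 Introduction

GNNs classify a node by aggregating features over its neighborhood (Kipf & Welling, 2017). An adversary can therefore change a prediction by editing the graph (Zügner et al., 2018) or by adding nodes to it (Wang et al., 2018; Zou et al., 2021). In experiments, even one new node with one edge often suffices (Tao et al., 2021).

Is injection always at least as strong as modification? Theorem 1 of Chen et al. (2022) answers yes for linearized GNNs. Their argument replaces each GMA operation by an injected node, expands the first two layers, and continues by induction on the depth. We know of no other proof and no earlier counterexample.

We find that the answer depends on the range allowed for the injected features. If the range is unrestricted, the theorem has a proof of a few lines. With the range that Chen et al. prescribe, it is false. We therefore quantify the flexibility to which they attribute the power of GIA, and prove that a sufficient amount restores their conclusion.

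Injecting a leaf and solving a linear equation for its feature are ideas from their proof. Our simplification is to match the total effect of a GMA at once, so that no individual operation has to be imitated. A single stability estimate then bounds the feature required. Its telescoping step is standard for graph filters (see Kenlay et al., 2020), and related degree-sensitive estimates appear in graph unlearning (Chien et al., 2022) and private graph diffusion (Wei et al., 2024). We prove the version that we need. Our results are:

- The theorem fails for edge deletion at every depth, and for edge addition and feature changes at depth two (Theorem 1).
- Its conclusion holds whenever GIA is sufficiently flexible (Theorem 2).
- The flexibility required can grow exponentially with the depth (Proposition 4.1).

## 2 Preliminaries

### 2.1 Graph Neural Networks

Let $\mathcal G=(A,X)$ be a simple undirected graph with nodes $V$, edges $E$, feature rows $X_v\in\mathbb R^d$ and labels $Y_v\in\{0,\dots,C-1\}$. Write $N[v]$ for the set consisting of $v$ and its neighbors, and $d_v=|N[v]|$. Degrees thus include a self-loop, and a leaf has degree $2$. Put

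$$D=\operatorname{diag}(d_v),\qquad P=D^{-1}(A+I),\qquad \hat A=D^{-1/2}(A+I)D^{-1/2}.$$

The linearized GNN of depth $k\ge1$ outputs the logits $f_\theta(\mathcal G)=\hat A^kX\Theta$. Since $P$ is stochastic and $\hat A=D^{1/2}PD^{-1/2}$ is symmetric,

$$(\hat A^k)_{uv}=\sqrt{d_u/d_v}\,(P^k)_{uv},\qquad \sum_v(\hat A^k)_{uv}\sqrt{d_v}=\sqrt{d_u},\qquad \|\hat A\|_2\le1. \tag{1}$$

In particular, row $u$ of $\hat A^k$ sums to at most $\sqrt{d_u}$.

### 2.2 Graph Adversarial Attack

We use the setting of Chen et al. (2022, Sec. 2.2). The weights $\Theta$ minimize the cross-entropy on a training subgraph and are then fixed. For a nonempty victim set $V_c\subseteq V$, the adversary chooses a graph $\mathcal G'$ to minimize

$$\mathcal L_{\rm atk}=-\sum_{v\in V_c}\ell_v\big(f_\theta(\mathcal G')_v\big),\qquad \ell_v(z)=\log\sum_c e^{z_c}-z_{Y_v}.$$

**Graph Modification Attack (GMA).** With budget $\Delta$, GMA performs at most $\Delta$ operations. An operation adds an edge, deletes an edge, or changes features of one node, subject to $\|X'-X\|_\infty\le\epsilon$.

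The proof of Chen et al. charges one unit per edge, and so do we by default. Their displayed constraint on $\|A'-A\|_0$, read literally, charges two. We call this the *literal count*. The refutation and Theorem 2 hold under both conventions.

**Graph Injection Attack (GIA).** With budget $\Delta$, GIA adds at most $\Delta$ nodes. Each has between $1$ and $b$ neighbors, old or new, and a feature vector in the box $\mathcal D_X=[\min X,\max X]^d$. Here $\min X$ and $\max X$ are the extreme entries of $X$.

**Threats.** Let $T_{\rm GMA}(\Delta)$ and $T_{\rm GIA}(\Delta)$ be the minima of $\mathcal L_{\rm atk}$ over these two sets of graphs. A lower value means a stronger attack.

## 3 Pitfalls in the Comparison of GIA and GMA

Theorem 1 of Chen et al. asserts that some GIA budget no larger than the GMA budget does at least as much harm. Because $T_{\rm GIA}$ is non-increasing, this is equivalent to the following.

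**Claim** (Chen et al., 2022, Theorem 1). *If $\mathcal G$ has no isolated nodes, $\Delta\ll|V|\le|E|$, and $f_\theta$ is a linearized GNN trained on $\mathcal G$, then*

$$T_{\rm GIA}(\Delta)\le T_{\rm GMA}(\Delta). \tag{2}$$

**Theorem 1.** *In each case below, there are arbitrarily large connected graphs with $|V|\le|E|$, each with a trained linearized GNN and a single victim $u$, that have the stated property.*

**(a)** *Let $k\ge1$. Deleting one edge gives a strictly lower $\mathcal L_{\rm atk}$ than every injection of at most two nodes, whatever their degrees.*

**(b)** *Let $k=2$ and $\Delta\ge1$. Adding $\Delta$ edges makes $u$ misclassified. Yet $u$ is classified correctly in $\mathcal G$ and after every injection of at most $\Delta$ nodes, whatever their degrees.*

**(c)** *Let $k=2$, $\epsilon>0$ and $m,b\ge1$. One feature change makes $u$ misclassified. Yet $u$ is classified correctly in $\mathcal G$ and after every injection of at most $m$ nodes with at most $b$ neighbors each.*

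*In every case, the modification has strictly lower $\mathcal L_{\rm atk}$ than all the injections considered. Hence the Claim is false.*

The proof is in Appendix A.1. Parts (a) and (c) refute the Claim under both ways of counting edges. Part (b) uses only edge addition, the operation on which the original argument concentrates. In (b) and (c), the modified graph also has no isolated nodes. Part (c) exploits the large influence of a hub's features, which also drives the feature attack of Mafi et al. (2026).

Part (b) locates the gap in the original argument. That argument replaces an added edge $uv$ by a node $w$ adjacent to $u$ and $v$. It solves for the feature $X_w$ that has the same effect on $u$, and asserts that $X_w\in\mathcal D_X$. With two layers, however, the edge $uv$ also gives $u$ access to the whole neighborhood of $v$. In our example with $\Delta=1$, the required $X_w$ tends to $-3\sqrt{3/2}\approx-3.67$, while $\mathcal D_X=[-1,1]$.

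## 4 Power of Flexible Graph Injection Attack

### 4.1 Injection by Identical Leaves

Attach new leaves with a common feature $x$ to a victim $u$. The logits at $u$ become

$$Z_u+\gamma_u\,x\Theta,$$

where $Z_u$ and $\gamma_u>0$ do not depend on $x$.

If $x$ is unrestricted, this already proves (2), with one leaf for any $\Delta\ge1$. Indeed, if every $x\Theta$ is a constant vector, all attacks have the same loss. Otherwise, some $x\Theta$ has a coordinate larger than its $Y_u$-th coordinate, after changing the sign of $x$ if necessary. Scaling this $x$ sends $\ell_u$ to infinity, while the other losses stay nonnegative and $T_{\rm GMA}(\Delta)$ is finite.

It remains to determine how large $x$ must be. Define the *spread* of a logit vector by $\operatorname{sp}(z)=\max_cz_c-\min_cz_c$. This is a seminorm. Adding $a$ to $z$ changes $\log\sum_ce^{z_c}$ by an amount between $\min_c a_c$ and $\max_c a_c$, so

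$$|\ell_v(z)-\ell_v(z')|\le\operatorname{sp}(z-z'). \tag{3}$$

**Definition 4.1 (Flexibility).** GIA is *$R$-flexible* if every $z$ in the row space of $\Theta$ with $\operatorname{sp}(z)\le R$ equals $x\Theta$ for some $x\in\mathcal D_X$, up to adding a constant vector.

We compare $R$ with two quantities describing GMA:

- $\sigma$ bounds $\operatorname{sp}(X'_v\Theta)$ for all nodes of all graphs available to GMA, including $\mathcal G$.
- $\eta$ bounds the spread of the change in $X_v\Theta$ caused by one feature operation. For edge attacks, $\eta=0$.

**Theorem 2.** *Let $\mathcal G$, $\Theta$ and $k,b,\Delta\ge1$ be arbitrary. Choose a victim $u\in V_c$, and put*

$$q=\sqrt{d_u+\Delta},\qquad B=8k\sigma+\eta\sqrt{\max_v d_v+\Delta}.$$

*Then $T_{\rm GIA}(\Delta)\le T_{\rm GMA}(\Delta)$ in each of the following cases.*

**(i)** *$V_c=\{u\}$ and GIA is $2^kB$-flexible. In this case GIA can reproduce exactly the class probabilities at $u$ produced by any GMA.*

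**(ii)** *$V_c$ is arbitrary and GIA is $2^{k+1}q(B+q\sigma+\log C)$-flexible.*

The proof is in Appendix A.2. For $\Delta=0$, inequality (2) is trivial.

The hypothesis can hold with the original box, because injected features may be dense when real features are sparse. For example, let $C=2$, and let the columns of $\Theta$ differ by $\pm1$ in every coordinate. Suppose that $\mathcal D_X=[-1,1]^d$ and that each $X_v$ has at most $r$ nonzero entries. Then GIA is $d$-flexible, and for edge attacks we may take $\sigma=r$. Part (i) applies to every graph and budget once $d\ge k2^{k+3}r$.

### 4.2 How Much Flexibility Is Needed

For edge attacks on one victim, Theorem 2 asks for flexibility $k2^{k+3}\sigma$. When $b=1$, this is optimal up to a factor $32k$.

**Proposition 4.1.** *Let $b=\Delta=1$, $k\ge3$ and $1\le\rho<2^{k-2}$. There are arbitrarily large instances of the Claim, with one victim and $\eta=0$, in which GIA is $\rho\sigma$-flexible and (2) fails.*

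The proof is in Appendix A.4. In one special case, no lower bound on flexibility is needed. It follows from the one-layer calculation of Chen et al. by giving each end of an added edge its own leaf.

**Proposition 4.2.** *Let $k=1$ and $0\in\mathcal D_X$. If GMA only adds edges and the literal count is used, then GIA can reproduce its logits on all of $V$ within the same budget.*

The proof is in Appendix A.5. By Theorem 1(a), the statement does not extend to deletions.

## 5 Conclusions

Injection does not always dominate modification under the constraints of Chen et al. (2022). It does when the feature box is sufficiently flexible, and then identical leaves on one victim suffice. Theorem 2 is weaker than the original Claim by this hypothesis, and Theorem 1 shows that some added hypothesis is unavoidable. We do not claim that the threshold for several victims is optimal, and we have not measured flexibility on benchmarks. Our counterexamples do not bear on the experimental findings of Chen et al.

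## References

- Y. Chen, H. Yang, Y. Zhang, K. Ma, T. Liu, B. Han and J. Cheng. Understanding and improving graph injection attack by promoting unnoticeability. *ICLR*, 2022. arXiv:2202.08057.
- E. Chien, C. Pan and O. Milenkovic. Certified graph unlearning. arXiv:2206.09140, 2022.
- H. Kenlay, D. Thanou and X. Dong. On the stability of graph convolutional neural networks under edge rewiring. arXiv:2010.13747, 2020.
- T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- F. Mafi, S. Jafarpour and M. Pirani. A separation principle for adversarial attacks and defense of graph neural networks. arXiv:2610.38127, 2026.
- S. Tao, Q. Cao, H. Shen, J. Huang, Y. Wu and X. Cheng. Single node injection attack against graph neural networks. *CIKM*, 2021. arXiv:2108.13049.
- X. Wang et al. Attack graph convolutional networks by adding fake nodes. arXiv:1810.10751, 2018.
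- R. Wei, E. Chien and P. Li. Differentially private graph diffusion with applications in personalized PageRanks. arXiv:2407.00077, 2024.
- X. Zou et al. TDGIA: Effective injection attacks on graph neural networks. *KDD*, 2021. arXiv:2106.06663.
- D. Zügner, A. Akbarnejad and S. Günnemann. Adversarial attacks on neural networks for graph data. *KDD*, 2018. arXiv:1805.07984.

## A Proofs and Discussions of Theorems

### A.1 Proof for Theorem 1

**Common setting.** There are two classes, and the features are scalars $x_v\in[-1,1]$. Both endpoints occur, so $\mathcal D_X=[-1,1]$. Each graph is connected and contains a large clique $K$ with all features $1$. In particular, $|V|\le|E|$.

Put $\tau=\Theta_0-\Theta_1$. The examples work for every $\tau>0$. To obtain such weights by exact training, take as training subgraph a triangle in $K$ with labels $0,0,1$. On this triangle $\hat A^kx=x$. The training loss is therefore $2\log(1+e^{-\tau})+\log(1+e^\tau)$, which is minimized exactly when $\tau=\log2$.

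The victim $u$ has label $0$. In any clean or attacked graph, let $s=(\hat A^kx)_u$. Then $\mathcal L_{\rm atk}=-\log(1+e^{-\tau s})$ is strictly increasing in $s$. The victim is classified correctly if $s>0$ and incorrectly if $s<0$.

**(a) Edge deletion.** Let $|K|\ge12$. Attach $u$ to one node of $K$, and set $x_u=-1$. Deleting this edge gives $s=-1$.

Now inject at most two nodes, of which $j\in\{0,1,2\}$ are adjacent to $u$. Injected nodes have degree at least $2$, and the clique neighbor of $u$ has degree at least $13$. By (1), with $e_u$ the coordinate vector of $u$,

$$\|\hat A^ke_u\|_2^2\le\|\hat Ae_u\|_2^2=\frac1{d_u}\sum_{v\in N[u]}\frac1{d_v}\le\frac1{j+2}\Big(\frac1{j+2}+\frac j2+\frac1{13}\Big)<\frac13.$$

For the last step, the three values are $15/52$, $71/234$ and $69/208$. The matrix $\hat A^k$ is nonnegative, and at most three nodes have negative features. Cauchy–Schwarz gives $s\ge-\sqrt3\,\|\hat A^ke_u\|_2>-1$.

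**(b) Edge addition.** Fix $\Delta$, and let $t$ be a large integer. Take $|K|=9t^2$, join $u$ to $2t\Delta$ nodes of $K$, and set $x_u=1$. Add $\Delta$ disjoint stars, each with $t$ leaves and all features $-1$. Join their centers to one node of $K$ that is not adjacent to $u$. GMA joins $u$ to the $\Delta$ centers.

In any graph, let $\mu_v$ be the mean of $x_i/\sqrt{d_i}$ over $i\in N[v]$. Expanding $\hat A^2$ gives

$$\sqrt{d_u}\,s=\sum_{v\in N[u]}\mu_v.$$

Consider the clean graph, the GMA graph, or any injection of at most $\Delta$ nodes. Each node of $K$ has $O(1)$ neighbors outside $K$, where constants depend only on $\Delta$. Hence $\mu_v=1/(3t)+O(t^{-2})$ for $v\in K$, and $\mu_u=O(1/t)$. If $W$ is the set of new neighbors of $u$, it follows that

$$\sqrt{d_u}\,s=\frac{2\Delta}3+\sum_{w\in W}\mu_w+O(1/t). \tag{4}$$

For GMA, each center has $\mu_w=-1/\sqrt2+O(1/t)$.

For GIA and $w\in W$, let $p_w$ count the injected nodes whose only neighbor is $w$. There are three cases.

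- If $d_w=2$, then $\mu_w\ge-1/(2\sqrt2)$, because $x_u>0$.
- If $d_w\ge3$ and $p_w=0$, every node in $N[w]$ has degree at least $3$, since original nodes already had a neighbor. Thus $\mu_w\ge-1/\sqrt3$.
- If $p_w\ge1$, we use $\mu_w\ge-1$.

In each case $\mu_w\ge-(1+p_w)/\sqrt3$. No injected node is counted twice in $\sum_{w\in W}(1+p_w)$, so $\sum_{w\in W}\mu_w\ge-\Delta/\sqrt3$. Since

$$\frac1{\sqrt3}<\frac23<\frac1{\sqrt2},$$

for large $t$ expression (4) is negative for GMA, and positive for the clean graph and every GIA.

**(c) Feature change.** We may assume $\epsilon\le1$. Give $u$ exactly $n$ leaves with feature $1$ and $n$ leaves with feature $-1$. Also join it to one node of a clique $K$ of size $n$, and set $x_u=\epsilon/2$. Thus $d_u=2n+2$.

The contributions of the leaves to $s$ cancel. A two-step walk from $u$ ends in $K$ with probability at most $2/d_u$, so by (1) the clique contributes $O(n^{-1/2})$. Moreover,

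$$(\hat A^2)_{uu}=\frac1{d_u}\sum_{v\in N[u]}\frac1{d_v}\longrightarrow\frac12.$$

Hence $s\to\epsilon/4$ in the clean graph. After GMA changes $x_u$ to $-\epsilon/2$, we have $s\to-\epsilon/4$.

An injection adds at most $mb$ edges. Pad the clean graph with isolated nodes and apply Lemma 1 below. The contribution of the original nodes to $s$ changes by at most $8mb/\sqrt{2n+2}$. By (1), each injected node contributes at most $\sqrt{(b+1)/(2n+2)}$ in absolute value. Thus $s\to\epsilon/4$ uniformly over all these injections. ∎

**The feature required by the original argument.** In (b), take $\Delta=1$ and join $w$ to $u$ and the center. Then $d_w=3$, and

$$\sqrt{d_u}\,s=\frac23+o(1)+\Big(\frac1{3\sqrt3}+o(1)\Big)x_w.$$

Matching the GMA value $2/3-1/\sqrt2+o(1)$ forces $x_w\to-3\sqrt{3/2}$, as stated in Section 3.

### A.2 Proof for Theorem 2

We use one estimate, proved in Appendix A.3.

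**Lemma 1.** *Let $A$ and $A'$ be adjacency matrices on the same node set, with isolated nodes allowed. Let $d_v$ be the degrees for $A$. Then*

$$\sum_{v,j}\sqrt{d_v}\,\big|(\hat A^k-\hat A'^k)_{vj}\big|\le2k\,\|A-A'\|_0.$$

Fix any GMA graph $(A',X')$. Attach $\Delta$ leaves to $u$ in the clean graph, and denote the resulting adjacency matrix and degrees by $A_*$ and $d_v^*$. Note that $\sqrt{d_u^*}=q$. Pad $A'$ with isolated nodes, and pad $X$ and $X'$ with zero rows. Padding does not affect the GMA logits on $V$. Put

$$H=\hat A'^kX'\Theta,\qquad Z=\hat A_*^kX\Theta.$$

If every new leaf has feature $x$, the GIA logits at $v$ are $Z_v+\gamma_vz$. Here $z=x\Theta$, and $\gamma_v$ is the sum of $(\hat A_*^k)_{vw}$ over the new leaves $w$. Adding a constant vector to $z$ changes no class probability. An $R$-flexible GIA can therefore use any $z$ of spread at most $R$ in the row space of $\Theta$.

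Counting only the walks that step from $u$ to a new leaf and stay there gives

$$\gamma_u\ge\frac{\Delta}{\sqrt2\,q}\,2^{-(k-1)}\ge\frac{\Delta}{2^kq}. \tag{5}$$

Next, $\|A_*-A'\|_0\le4\Delta$, and

$$H-Z=(\hat A'^k-\hat A_*^k)X'\Theta+\hat A_*^k(X'-X)\Theta.$$

Apply Lemma 1 to the first term, and (1) with the symmetry of $\hat A_*$ to the second:

$$\sum_v\sqrt{d_v^*}\,\operatorname{sp}(H_v-Z_v)\le8k\Delta\sigma+\sum_j\sqrt{d_j^*}\,\operatorname{sp}\big((X'_j-X_j)\Theta\big)\le\Delta B. \tag{6}$$

**(i)** Take $z=(H_u-Z_u)/\gamma_u$. This vector lies in the row space of $\Theta$, and (5) and (6) give $\operatorname{sp}(z)\le2^kB$. It is thus available to GIA, and $Z_u+\gamma_uz=H_u$.

**(ii)** If the spread vanishes on the row space of $\Theta$, all attacks have the same loss. Otherwise, choose $z$ in that space with spread $R=2^{k+1}q(B+q\sigma+\log C)$. We average over the two attacks $z$ and $-z$.

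By convexity, the average loss at each victim $v\ne u$ is at least $\ell_v(Z_v)$. At $u$, the bounds $\max_c a_c\le\log\sum_ce^{a_c}\le\max_c a_c+\log C$ give

$$\frac{\ell_u(Z_u+\gamma_uz)+\ell_u(Z_u-\gamma_uz)}2-\ell_u(Z_u)\ \ge\ \frac{\gamma_uR}2-\operatorname{sp}(Z_u)-\log C\ \ge\ \Delta B.$$

The last step uses (5), $\Delta\ge1$, and the bound $\operatorname{sp}(Z_u)\le q\sigma$ from (1). Hence one of the two attacks has total loss at least

$$\sum_{v\in V_c}\ell_v(Z_v)+\Delta B\ \ge\ \sum_{v\in V_c}\ell_v(H_v),$$

where we used (3) and (6). In both cases, choosing an optimal GMA graph gives (2). ∎

### A.3 Proof for Lemma 1

Write $|F|$ for the sum of the absolute entries of a matrix $F$, and put $\nu=\|A-A'\|_0$. Then $|D-D'|\le\nu$. Multiplying on the right by a stochastic matrix or by $D'^{-1/2}$ does not increase $|\cdot|$. In particular,

$$|D(P-P')|=|(A-A')+(D'-D)P'|\le2\nu.$$

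Let $M_t=DP^t=D^{1/2}\hat A^tD^{1/2}$, and define $M'_t$ likewise. The matrix $M_t$ is nonnegative and symmetric, with row and column sums $d_v$. Thus $|M_tF|\le|DF|$ for every $F$. From $|M_1-M'_1|=\nu$ and

$$M_{t+1}-M'_{t+1}=M_t(P-P')+(M_t-M'_t)P',$$

we obtain $|M_k-M'_k|\le(2k-1)\nu$. Finally,

$$D^{1/2}(\hat A^k-\hat A'^k)=(M_k-M'_k)D'^{-1/2}+M_k(D^{-1/2}-D'^{-1/2})+(D'^{1/2}-D^{1/2})\hat A'^k.$$

The first term has norm at most $(2k-1)\nu$. Put $\delta_v=|\sqrt{d_v}-\sqrt{d'_v}|$. The second term has norm at most $\sum_v\sqrt{d_v}\,\delta_v$, because $d'_v\ge1$. By (1), the third has norm at most $\sum_v\sqrt{d'_v}\,\delta_v$. These last two bounds add up to $\sum_v|d_v-d'_v|\le\nu$, so the total is at most $2k\nu$. ∎

### A.4 Proof for Proposition 4.1

Use $s$ and $\tau$ as in Appendix A.1. Take three components:

- a clique of $n$ nodes with feature $0$, containing the victim $u$ with label $0$;
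- a star with $n$ leaves and all features $-1$;
- the training triangle of Appendix A.1.

Add a second feature coordinate, equal to $\rho$ and $-\rho$ on two star leaves and to $0$ elsewhere. Give it weight zero, so that $\Theta$ still minimizes the training loss. Then $\mathcal D_X=[-\rho,\rho]^2$, we may take $\sigma=\tau$, and GIA is $\rho\sigma$-flexible. Fix $k$ and let $n\to\infty$.

GMA joins $u$ to the center of the star. A walk from $u$ first moves there with probability $1/(n+1)$. It stays in the star for the next $k-2$ steps with probability $1-o(1)$. Its last step then ends at a leaf with probability at least $1/2$. No first feature coordinate in this component is positive, so (1) gives

$$\sqrt n\,s\le-2^{-3/2}+o(1).$$

GIA adds at most one leaf $w$. Unless $w$ is attached to the clique, $s=0$. If it is, a walk from $w$ that ends at $u$ after $k$ steps either stays at $w$ until the last step, or at some time steps from a clique node to $u$ or $w$. Hence $(P^k)_{wu}\le2^{-k}+O(1/n)$. By (1) and symmetry, $(\hat A^k)_{uw}=\sqrt{2/d_u}\,(P^k)_{wu}$, so

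$$\sqrt n\,s\ge-\rho\,2^{1/2-k}-o(1).$$

Since $\rho<2^{k-2}$, GMA is strictly stronger for large $n$. ∎

### A.5 Proof for Proposition 4.2

Let $d'_v$ be the degrees after GMA. For each added edge $uv$, attach to $u$ a leaf with feature $\sqrt{2/d'_v}\,X_v$, and attach to $v$ a leaf with feature $\sqrt{2/d'_u}\,X_u$. This uses $\|A'-A\|_0$ nodes. The features lie in $\mathcal D_X$, because the box is convex and contains $0$, and $d'_u,d'_v\ge2$.

Every original node now has the same degree as after GMA. The leaf at $u$ contributes $X_v/\sqrt{d'_ud'_v}$ to the aggregation at $u$, exactly as the added edge did, and likewise at $v$. Hence the logits agree on $V$. ∎
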